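# Realizing Zipper Constraints by Combinatorial Filters, and the Cost of Exact Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shell proved that minimizing a combinatorial filter is an instance of clique cover with zipper constraints. We prove a converse. Every such cover problem, with $p$ vertices, $k$ cliques and constraint sets of size at most $r$, is realized with all its solutions by a filter with two outputs and $\max(p,k)+O(r+\sqrt k)$ states. It follows that a family of covers containing an optimum for every $n$-state filter has $2^{(1-o(1))n^2}$ members. It also follows that no minimization algorithm runs in time $2^{o(n^2)}$, unless $s\times s$ Clique can be solved in time $2^{o(s\log s)}$.

We then treat reduction to $k$ states for sparse filters: those with $O(nk)$ observations, each leading to boundedly many states, and polynomially many outputs. A new reduction to SAT, combined with a 3-SAT algorithm from a recent preprint, gives time $2^{O(nk/\log^\delta n)}$ for some $\delta>0$. For these filters, time $2^{(nk)^{1-\varepsilon}}$ is attainable for some $\varepsilon>0$ if and only if the Satisfiability Hypothesis fails.

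## 1 Introduction

One way to learn what a task demands of a robot is to ask how little the robot can remember and still succeed. Combinatorial filters [2] make the question precise. A filter is a finite transition system that reads observations and emits outputs, and its memory is its number of states. Finding the smallest filter with a given behavior is NP-hard [3]. Zhang and Shell [1] showed that merging states is not enough, since a state may have to be split among several states of the result. Their main theorem identifies minimal filters with minimum clique covers that obey certain implications, called zipper constraints.

For a concrete setting, picture a warehouse robot that reads floor tags and decides after each one whether to travel quickly or slowly. Its designer writes a filter with one state for each of $n$ situations. A tag nearly localizes the robot, so each observation leads to only a few states; we call their number the *rank* of the observation. To fit the filter into $k$ states, the designer must fill in a $k\times n$ table saying which situations each new state stands for. There are $2^{nk}$ tables. Partitions of the states, which suffice for merging, number only $2^{O(n\log n)}$.

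The theorem of [1] says that searching the tables is enough. It does not say which cover problems come from filters, or whether so large a search is needed. We prove the following.

1. **The correspondence runs both ways.** Every cover problem with zipper constraints is realized by a filter with few additional states (Theorem 10). Hence no substantially smaller family of tables suffices (Corollary 12). These results are unconditional.
2. **The quadratic exponent is optimal**, unless $s\times s$ Clique has a $2^{o(s\log s)}$ algorithm. This holds even with two outputs, bounded rank and polynomially many observations (Theorem 14).
3. **Sparse filters are easier.** Given a recently announced 3-SAT algorithm, time $2^{O(nk/\log^\delta n)}$ suffices for bounded rank, $O(nk)$ observations and polynomially many outputs. It also suffices for all filters when $k$ is fixed (Theorem 17). Saving a fixed power of $nk$ on sparse filters is equivalent to refuting the Satisfiability Hypothesis (Theorem 18).

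## 2 Preliminary Definitions and Problem Description

### 2.1 Filters and their covers

**Definition 1 (filter).** A *filter* is a tuple $F=(V,v_0,Y,\tau,C,c)$. It has finite sets of states $V$, observations $Y$ and outputs $C$, an initial state $v_0$, a partial transition function $\tau:V\times Y\rightharpoonup V$, and an output function $c:V\to2^C\setminus\{\varnothing\}$. It is *single-outputting* if every $c(v)$ is a singleton. A filter $F'$ *output simulates* $F$ if every string that can be traced in $F$ can be traced in $F'$, and its outputs in $F'$ are among its outputs in $F$.

All our filters are deterministic, and all their states are reachable. We write $n=|V|$, and $|F|$ for the size of the description of $F$. For $K\subseteq V$, let $Ky$ be the set of $y$-successors of the states in $K$. Logarithms are binary.

**Definition 2 (rank).** The *rank* of an observation $y$ is $|Vy|$. The rank of $F$ is the largest rank of its observations.

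> **Problem: Filter reduction ($k$-FM)**
> *Input:* A filter $F$ and an integer $k$ with $1\le k<n$.
> *Output:* A filter with at most $k$ states that output simulates $F$, if one exists.

An instance is *$r$-sparse* if $F$ has rank at most $r$, $|Y|\le rnk$ and $|C|\le n^r$.

Given sets $K_1,\dots,K_k$, we call a set *covered* if it lies within a single $K_i$.

**Definition 3 (closed cover).** A *closed $k$-cover* of $F$ is a sequence $K_1,\dots,K_k$ of possibly empty sets with union $V$, such that the states of each $K_i$ share an output and every set $K_iy$ is covered.

The last condition expresses the zipper constraints. We use the theorem of [1] in the following form, which also appears in [6].

**Lemma 4 ([1, 6]).** *Some filter with at most $k$ states output simulates $F$ if and only if $F$ has a closed $k$-cover.*

*Proof.* Given such a filter $F'$, let $K_i$ contain the states of $F$ reached by strings that reach state $i$ of $F'$. These sets have union $V$, and any output of $i$ is common to $K_i$. If $K_iy\neq\varnothing$, then $i$ has a $y$-successor $j$, and $K_iy\subseteq K_j$. We call this the cover *induced* by $F'$.

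Conversely, create a state for each $K_i$ and give it a common output of $K_i$. Start at a set containing $v_0$, and let $y$ send $i$ to some $j$ with $K_iy\subseteq K_j$. By induction, a string that reaches $v$ in $F$ reaches some $i$ with $v\in K_i$. ∎

Thus enumeration solves $k$-FM in time $2^{nk}|F|^{O(1)}$.

### 2.2 Complexity background

A refutation of the Exponential Time Hypothesis was announced in 2026 [14], so we base no lower bound on it. We use one quantitative form of the new algorithms. It comes from a recent preprint, and only Theorem 17 depends on it.

**Fact 5 ([15, Corollary 29]).** *The satisfying assignments of a 3-CNF formula with $m$ clauses can be counted in time $2^{O(m/\sqrt{\log(2+m)})}$.*

Our lower bounds refer to two other benchmarks.

- The *Satisfiability Hypothesis* (SH) [16, 17] says that for no $\varepsilon>0$ can CNF-SAT on inputs of length $L$ be solved in time $O(2^{L^{1-\varepsilon}})$.
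- In *$s\times s$ Clique* [18], one is given a graph on an $s\times s$ array of vertices and seeks a clique with one vertex in each row. The new SAT algorithms are not known to solve it in time $2^{o(s\log s)}$. Szeider has proposed keeping the impossibility of this as a hypothesis; see [19].

## 3 Related work: Three ideas about covers

Closed covers go back to Paull and Unger's work on incompletely specified machines [4], whose minimization Pfleeger proved NP-complete [5]. For filters, the literature leaves three natural ideas untested.

The theorem of [1] maps each filter to a graph with zipper constraints. In the other direction, Zhang and Shell [7, Theorem 17] determined which graphs occur as compatibility graphs. This is the closest earlier result to our Theorem 10, and we borrow its way of making states reachable and pairs incompatible. It does not prescribe the zipper constraints, so one might still hope for the following.

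**Idea 1.** The cover problems that come from filters are substantially simpler than arbitrary ones of about the same size.

Theorem 10 shows that they are not.

Several methods search only partitions [3, 9, 10], and the example in [1] that defeats them splits one state in two. This suggests a modest repair.

**Idea 2.** Some small family of covers, such as those that split each state only a few ways, always contains an optimum.

Corollary 12 refutes this.

The last idea concerns running time. The SAT formula of [1] can have exponential size. That of [6] has polynomial size, with $nk+k^2|Y|+k|C|$ variables. The algorithm of [8] is fixed-parameter tractable in parameters describing the cliques and the couplings among constraints. We know of no earlier worst-case bound of the form $2^{o(nk)}$, even on sparse instances.

**Idea 3.** Enumerating covers is optimal up to a constant factor in the exponent.

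Theorem 14 supports this idea in general, while Theorem 17 contradicts it for sparse instances. For the lower bound we name many objects by pairs drawn from few elements, as Kowalik and Socała [13] did for list edge coloring. For the algorithm we combine the sparsification of Impagliazzo, Paturi and Zane [11] with Schuler's shortening of wide clauses [12].

## 4 Every cover problem is a filter problem

### 4.1 The abstract cover problem

**Definition 6 (zipper system).** A *zipper system* $I=(X,\mathcal B,\mathcal Z)$ has a finite set $X$, a family $\mathcal B$ of nonempty *forbidden* subsets of $X$, and a family $\mathcal Z$ of pairs $(U,W)$ of subsets of $X$. Its *arity* is the largest size of any of these subsets. A *$k$-solution* is a sequence $K_1,\dots,K_k\subseteq X$ such that

1. no forbidden set is covered, and
2. for each $(U,W)\in\mathcal Z$, if $U$ is covered then so is $W$.

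To *require* $W$ is to include the pair $(\varnothing,W)$.

The clique cover problem MCCZC of [1] is obtained by requiring all singletons and forbidding the non-edges. Its simplicial version GMCZC forbids the minimal non-simplices instead.

### 4.2 From zipper systems to filters

There are two obstacles. First, an observation that maps $U$ onto $W$ also constrains every subset of $U$, which $I$ did not ask for. We add $r$ spare sets to absorb these unwanted images. Second, the cover by singletons is always closed, and no observation enlarges a set. We therefore arrange that any merger at all forces a list of pairs to be covered. These pairs exhaust the budget, after which larger sets can be forced.

**Definition 7 (realizing filter).** Let $I$ have $p$ elements and arity at most $r$, where $r\ge1$. Let $k\geq1$ and $k'=k+r+1$, and choose any $n$ with

$$n\ge p+4r+2\lceil\sqrt k\rceil+4\qquad\text{and}\qquad n>k'.\tag{1}$$

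Put $P_1=\{a_0,b_0\}$, and let $P_2,\dots,P_k$ be distinct pairs $\{a_i,b_j\}$ with $1\le i,j\le\lceil\sqrt k\rceil$. Let $A$ and $A'$ be the sets of $a$'s and $b$'s used. The states of $F_I$ are:

- the elements of $X$, $A$ and $A'$;
- a set $H$ of $2r$ helper states;
- the sets $Z=\{z_1,\dots,z_r\}$ and $D=\{d_1,\dots,d_r\}$;
- two states $f$ and $\bot$;
- enough padding states to bring the total to $n$.

The initial state is $a_0$. State $\bot$ has output 1, and all others have output 0.

Call the following pairs *separated*: any two states of $A\cup D$, any two states of $A'$, each $\{d_j,z_j\}$, and each $\{f,a\}$ with $a\in A$. The observations are listed next, and each is undefined wherever no transition is given.

1. For each state $v$, one sends $a_0$ to $v$.
2. For each separated pair, one sends one member to $\bot$ and the other to $a_0$.
3. For each state $v$, one sends $v$ to $a_0$ and all other states to $b_0$.
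4. For each $h\in H$, one fixes $a_0$ and sends $b_0$ to $h$.
5. For each $i\le k$, one maps $P_1$ onto $P_i$ and fixes every state of $H$.
6. For each $(U,W)$ in $\mathcal Z\cup\{(B,\{f\}):B\in\mathcal B\}$, write $U=\{u_1,\dots,u_\ell\}$. One observation sends each $u_j$ to $z_j$, and maps a subset of $H$ onto $\{z_{\ell+1},\dots,z_r\}\cup W$.

Type 1 makes every state reachable. Type 2 ensures that no closed cover covers a separated pair. Under type 6, a set containing $H$ has all of $Z$ in its image exactly when it contains $U$.

**Lemma 8.** *If $K_1,\dots,K_k$ is a $k$-solution of $I$, then $\{\bot\}$ and the sets*

$$R_i=K_i\cup P_i\cup H\cup Z\quad(i\le k),$$

$$S_j=\{d_j,f\}\cup X\cup(Z\setminus\{z_j\})\cup\{\text{padding states}\}\quad(j\le r)$$

*form a closed $k'$-cover of $F_I$.*

*Proof.* These sets include every state, and each has a common output. None contains a separated pair. Hence their images under types 1 and 2 have at most one state. Images under types 3 and 4 lie in $R_1$. Images under the $i$th observation of type 5 lie in $R_i$.

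Let $y$ be the observation of type 6 for $(U,W)$. It is undefined on $\bot$. Each $S_j$ misses $H$, so $S_jy\subseteq Z\subseteq R_1$. For $R_i$ there are two cases.

If some $u_j\notin K_i$, then $R_iy\subseteq(Z\setminus\{z_j\})\cup W\subseteq S_j$.

Otherwise $U\subseteq K_i$. Then $U$ is not forbidden, so $(U,W)\in\mathcal Z$ and $W\subseteq K_{i'}$ for some $i'$. Thus $R_iy=Z\cup W\subseteq R_{i'}$. ∎

### 4.3 Correspondence of solutions

**Lemma 9.** *Every closed cover of $F_I$ has at least $k'$ sets. In a closed $k'$-cover, each $P_i$ lies in exactly one set $R_i$, and $R_1\cap X,\dots,R_k\cap X$ is a $k$-solution of $I$.*

*Proof.* Take a closed cover with at most $k'$ sets. Since $k'<n$, some set contains two states. An observation of type 3 maps that set onto $P_1$, so $P_1$ is covered. By type 5, every $P_i$ is covered.

The $k'$ sets

$$P_1,\dots,P_k,\ \{d_1\},\dots,\{d_r\},\ \{\bot\}$$

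are therefore all covered. The union of any two contains a separated pair or has no common output. So the cover has exactly $k'$ sets, one for each entry of the list. The last is $\{\bot\}$ itself. Call the others $R_1,\dots,R_k,S_1,\dots,S_r$.

Only $R_1$ can contain $a_0$, because every other $R_i$ and every $S_j$ contains a state separated from $a_0$. By type 4, each $\{a_0,h\}$ with $h\in H$ is covered, so $H\subseteq R_1$. By type 5, each $P_i\cup H$ is then covered, so $H\subseteq R_i$ for every $i$.

Now let $y$ be the observation of type 6 for $(U,W)$, and suppose $U\subseteq R_i$. Then $R_iy=Z\cup W$ is covered. It does not lie in $\{\bot\}$, and it lies in no $S_j$, because $z_j$ is separated from $d_j$. Hence $W\subseteq R_{i'}$ for some $i'$.

For $(U,W)\in\mathcal Z$, this is condition 2 of Definition 6. For a forbidden $U$ and $W=\{f\}$ it is impossible, since $f$ is separated from a state of $P_{i'}$. This gives condition 1. ∎

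The two lemmas yield the converse to the theorem of [1].

**Theorem 10.** *Let $I=(X,\mathcal B,\mathcal Z)$ be a zipper system with $p$ elements and arity at most $r$, where $r\ge1$. Let $k\ge1$, and let $n$ satisfy (1). In time polynomial in $|I|$ and $n$, one can construct a single-outputting filter $F_I$ with the following properties.*

1. *It has $n$ states, two outputs, rank at most $2r+2$, and $O(n+r^2+|\mathcal B|+|\mathcal Z|)$ observations.*
2. *It can be reduced to $k'=k+r+1$ states if and only if $I$ has a $k$-solution. In that case its minimal filters have exactly $k'$ states.*
3. *The sequences $(R_1\cap X,\dots,R_k\cap X)$ obtained from its closed $k'$-covers are exactly the $k$-solutions of $I$.*

*Proof.* There are $O(k+r^2)$ separated pairs and $k<n$, which gives the count of observations. Type 5 has rank $2r+2$, and no type has more. The rest follows from Lemmas 4, 8 and 9. ∎

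## 5 Lower bounds for exact minimization

### 5.1 No small family of covers suffices

The following device lets constraints refer to individual entries of the table.

**Definition 11 (grid).** A *grid* with $k$ rows is a zipper system with two families of $\lceil\sqrt k\rceil$ elements, called *pins*, and further elements, called *columns*. Each row $i\le k$ has its own pair $\pi_i$ of pins, one from each family. Every $\pi_i$ is required, and every pair of pins from one family is forbidden.

No set of a solution contains two of the $\pi_i$. We may therefore number the sets of a $k$-solution so that the pins in $K_i$ are exactly $\pi_i$. Say that the *cell* $(i,\gamma)$ is *on* if column $\gamma$ lies in $K_i$. This happens exactly when $\pi_i\cup\{\gamma\}$ is covered. So a constraint of arity 3 can force a cell on, force it off, or make one cell imply another.

**Corollary 12.** *Let $5\le k<n$ and $q=n-4\lceil\sqrt k\rceil-16\ge1$. There are $2^{(k-4)q}$ single-outputting filters on the same $n$ states, no two of which share a minimum closed cover. Each has two outputs, rank at most 8, $O(nk)$ observations, and minimal filters with $k$ states. In one of them, every minimal filter splits each of $q$ states at least $k-4$ ways.*

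*Proof.* Take a grid with $k-4$ rows and $q$ columns. For each Boolean matrix of that shape, force the cells to equal the matrix, and apply Theorem 10 with $r=3$. The states, the pairs $P_i$ and the pins do not depend on the matrix. So the matrix can be read from any closed $k$-cover, and no cover serves two matrices. For the last claim, take the all-ones matrix and the cover induced by a minimal filter. ∎

With $k=n-1$, a family containing an optimum for every filter on $n$ given states must have $2^{n^2-O(n^{3/2})}$ members. So Idea 2 is false.

### 5.2 Encoding constraints in few states

Counting covers does not bound running time. For that, we fill the cells with the unknowns of a hard problem.

**Lemma 13.** *Fix $w\ge2$. Consider $s$ variables with values in $\{0,1\}^\ell$, subject to $m$ constraints of the form*

$$v_1\ne\alpha_1\ \vee\ \cdots\ \vee\ v_w\ne\alpha_w,\tag{2}$$

*where the $v_h$ are variables, not necessarily distinct, and the $\alpha_h$ are values. Let $d$ divide $\ell$, and let $k\ge2w\ell$. There is a zipper system that has a $k$-solution if and only if the constraints are satisfiable. It has arity at most $w(d+2)$, it has*

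$$p\le k/2+O\big(s\ell/k+d\,2^{\ell/d}+\sqrt k\big)$$

*elements, and it has $m+O(kp)$ forbidden sets and pairs. It can be built in time polynomial in its size.*

*Proof.* Start with a grid of $k$ rows, and let $g=\lfloor k/(2w\ell)\rfloor\ge k/(4w\ell)$. Group the rows into $w$ *sides*, each made of $g$ *bands* of $2\ell$ rows. Some rows may be left over. Label the rows of each band by the pairs $(e,b)$ with $1\le e\le\ell$ and $b\in\{0,1\}$. Split the bit positions into $d$ blocks of equal size. There are four kinds of column.

- *Bit columns.* Take $\lceil s\ell/k\rceil$ pairs of columns and forbid each pair. Give each variable $v$ and position $e$ its own combination of a row and a pair. This yields cells $\lambda(v,e,0)$ and $\lambda(v,e,1)$ that cannot both be on.
- *Copy columns.* Give each side $h$ its own $\lceil s/g\rceil$ columns. Give each variable $v$ its own combination of a band $G_h(v)$ and a column $\gamma_h(v)$ of that side. The cell in row $(e,b)$ of $G_h(v)$ and column $\gamma_h(v)$ implies $\lambda(v,e,b)$.
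- *Band selectors.* For each band $G$, a column $\sigma_G$ is forced off in the other bands of the same side and in the leftover rows.
- *Value selectors.* For each side $h$, block $E$ and $a\in\{0,1\}^E$, a column $\sigma_{h,E,a}$ is forced off in the rows of side $h$ labeled $(e,a(e))$ with $e\in E$.

For each constraint (2), require

$$W=\bigcup_{h=1}^w\Big(\{\gamma_h(v_h),\ \sigma_{G_h(v_h)}\}\cup\{\sigma_{h,E,\alpha_h|_E}:E\text{ a block}\}\Big).$$

There are $wg\le k/2$ band selectors and $wd2^{\ell/d}$ value selectors. Each cell is forced off, or is the premise of an implication, at most once. The size bounds follow.

Suppose there is a $k$-solution. Set bit $e$ of $v$ to 1 exactly when $\lambda(v,e,1)$ is on. Then whenever $\lambda(v,e,b)$ is on, that bit equals $b$. Take a constraint and a row that contains its set $W$. By the band selectors, the row lies in $G_h(v_h)$ for some $h$. By the value selectors, its label $(e,b)$ has $b\ne\alpha_h(e)$. The row contains $\gamma_h(v_h)$, so $\lambda(v_h,e,b)$ is on. Hence $v_h\ne\alpha_h$.

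Conversely, take a satisfying assignment, and turn on exactly these cells:

- each $\lambda(v,e,b)$ that agrees with the assignment, and the copy cells that imply it;
- each copy column in all rows outside its own side;
- every selector cell that is not forced off.

All implications hold and no forbidden set is covered. For each constraint there are $h$ and $e$ such that bit $e$ of $v_h$ is some $b\ne\alpha_h(e)$. Row $(e,b)$ of $G_h(v_h)$ contains the part of $W$ from side $h$. It also contains every copy column and selector of the other sides. So it contains $W$. ∎

**Theorem 14.**

1. *Suppose that single-outputting filters with two outputs, rank at most 18 and $O(n^8)$ observations can be minimized in time $2^{o(n^2)}$. Then $s\times s$ Clique can be solved in time $2^{o(s\log s)}$.*
2. *Suppose that all single-outputting filters with two outputs can be minimized in time $2^{o(n^2)}|F|^{O(1)}$. Then a clique of size $\lceil\log\nu\rceil$ in a graph on $\nu$ vertices can be detected in time $\nu^{o(\log\nu)}$.*

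*Proof.* For part 1, use one variable for each row of the array, with $\ell=2\lceil\frac12\log s\rceil$ bits. Then $O(s^4)$ constraints with $w=2$ exclude the unused values and the nonadjacent choices.

Apply Lemma 13 with $d=2$ and $k=\lceil\sqrt{s\ell}\rceil$, which is at least $4\ell$ for large $s$. The arity is at most 8. Since $2^{\ell/2}\le2\sqrt s$, we have $p=O(\sqrt{s\log s})$. Theorem 10 gives a filter of rank at most 18, with $n=\Theta(\sqrt{s\log s})$ states and $O(s^4)=O(n^8)$ observations. Minimizing it decides the instance in time $2^{o(s\log s)}$.

For part 2, take $s=\ell=d=\lceil\log\nu\rceil$, $w=2$ and $k=4\ell$. Values name vertices, and the constraints exclude unused values and equal or nonadjacent choices. Both $p$ and the arity are $O(\ell)$. The filter therefore has $O(\log\nu)$ states and size $\nu^{O(1)}$. ∎

## 6 Reduction from filter minimization to SAT

The filters in Theorem 14 use many more than $nk$ observations. We now show that this matters. The difficulty in reducing to SAT is that "$W$ is covered" is a disjunction over all $k$ sets. Writing out $nk$ such disjunctions takes about $nk^2$ symbols. Guessing a covering set for each takes about $nk\log k$ bits. We instead shorten all the disjunctions using $o(nk)$ bits of guessing.

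### 6.1 Shortening the disjunctions

A *term* is a nonempty set of literals, and it is true if all its literals are true. An *$r$-formula* on $N$ variables is a conjunction of

- any number of nonempty clauses with at most $r$ literals each, and
- at most $N$ disjunctions, each of any number of pairwise disjoint terms of size at most $r$.

**Lemma 15.** *For every $r\ge2$ there is $c\ge1$ with the following property. Given an $r$-formula $\psi$ on $N$ variables and an integer $Q$ with $2\le Q\le N$, one can list at most $2^{cN\log Q/Q}$ 3-CNF formulas, in polynomial time per formula. Each has at most $Q^cN$ clauses, and its satisfying assignments restrict to satisfying assignments of $\psi$. If $\psi$ is satisfiable, so is some listed formula.*

The cleaning step below and its counting argument follow [11]. The additional point is that their bound survives when false terms are supplied adaptively, so it also limits the number of failed attempts to shorten a disjunction.

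*Proof.* Let $L=2N$ be the number of literals. Put $\beta_0=\theta_0=1$, and for $1\le j\le r$ put

$$\beta_j=(1+2\theta_{j-1})\beta_{j-1},\qquad\theta_j=Q\beta_j.$$

Let $t=Q\beta_r$. For fixed $r$, all these numbers are polynomial in $Q$.

*The procedure.* We maintain a family $\Phi$ of terms, initially empty, in which no member contains another. Its members are believed to be false. A term is *dead* if it contains a member of $\Phi$, and *live* otherwise. To *insert* a live term, add it to $\Phi$ and delete its proper supersets. Dead terms stay dead.

Call $(T,i)$ *heavy* if $T$ is a term, $|T|<i\le r$, and $T$ lies in at least $\theta_{i-|T|}$ members of size $i$. To *clean*, repeat the following while a heavy pair exists. Choose one with $i$ smallest and, subject to that, $|T|$ largest. Put $j=i-|T|$ and branch two ways.

- (a) *$T$ is false.* Insert $T$.
- (b) *$T$ is true.* Take $\theta_j$ members $A\supset T$ of size $i$, and insert each $A\setminus T$.

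These terms are live when the step begins, since they are proper subsets of members. In (b) they are distinct and of equal size, so none kills another.

To *report* a term, insert it if it is live, and then clean. First report, for each clause of $\psi$, the set of its negated literals. Then process the disjunctions in turn. If the current one has at most $t$ live terms, select them all and move on. Otherwise take its first $t$ live terms and branch two ways.

- (c) *One is true.* Select these $t$ terms and move on.
- (d) *All are false.* Report each of them, and process the same disjunction again.

At the end, output the formula saying that every member of $\Phi$ is false and that each disjunction has a true selected term. Convert it to 3-CNF with auxiliary variables in the usual way.

*Correctness.* The negation of each original clause is dead at the end, so every output implies $\psi$. Conversely, follow the branches that are truthful for some assignment satisfying $\psi$. By induction, every inserted term is false under it, and hence so is every dead term. Each disjunction therefore has a true selected term, and the assignment satisfies that output.

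*Degrees.* On every branch, each literal $u$ always lies in at most $2\theta_{j-1}$ members of size $j$. This is clear for $j=1$, so let $j\ge2$.

A step that inserts terms of size $j$ begins when no pair $(\cdot,j)$ is heavy. Indeed, reports begin with no heavy pair at all, and a cleaning step inserts terms smaller than the least heavy size $i$. So $u$ lies in fewer than $\theta_{j-1}$ members of size $j$ before the step.

A single insertion adds at most one. In (b), fewer than $\theta_{j-1}$ of the new terms contain $u$. Otherwise $(T\cup\{u\},i)$ would have been heavy, contrary to the choice of $T$. This proves the bound.

*Insertions.* Let $I_j$ count the insertions of size at most $j$ up to any moment, with $I_0=0$. At most $2\theta_{j-1}L$ terms of size $j$ are present. Each smaller insertion deletes at most $2\theta_{j-1}$ terms of size $j$, since they share a literal. Hence

$$I_j-I_{j-1}\le2\theta_{j-1}(L+I_{j-1}),$$

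and induction gives $L+I_j\le\beta_jL$. In particular, each output has $O(r\beta_rL+rtN)$ clauses.

*Branches.* Steps (a), (b) and (d) each insert a term, and (c) occurs at most $N$ times. So a branch makes at most $(\beta_r+1)L$ choices.

For each $j<r$, step (b) occurs with that $j$ at most $\beta_jL/\theta_j=L/Q$ times. In step (d), $t$ disjoint live terms become dead. Each then contains a term inserted during that step or its cleanings, and disjointness makes these terms distinct. So (d) occurs at most $\beta_rL/t=L/Q$ times.

A branch is determined by the positions of its choices (b) and (d). The number of branches is therefore at most

$$\sum_{i\le rL/Q}\binom{(\beta_r+1)L}{i}\le\left(\frac{e(\beta_r+1)Q}{r}\right)^{rL/Q}=2^{O(N\log Q/Q)}.$$

Taking $c$ large enough completes the proof. ∎

### 6.2 The algorithm

Fix $r\ge1$. Let $h$ be the number of observations of rank greater than $r$. Let $M\le|Y|$ be the number of distinct sets $Vy$ among the other observations.

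**Lemma 16.** *An instance of $k$-FM reduces to at most $|C|^kk^{kh}$ many $(r+1)$-formulas, each of polynomial size and with at most $nk+2^rM$ variables. One of them is satisfiable if and only if a closed $k$-cover exists, and a satisfying assignment gives such a cover.*

*Proof.* Enumerate the choices of an output $o_i$ for each $i\le k$, and of a successor $j(i,y)\le k$ for each $i$ and each $y$ of rank greater than $r$. Use a variable $x_{iv}$ for "$v\in K_i$". Use a variable $z_W$ for each nonempty $W$ that lies in some $Vy$ with $y$ of rank at most $r$. Impose:

1. $x_{1v_0}$, and $\neg x_{iv}$ whenever $o_i\notin c(v)$;
2. $x_{iv}\to x_{j(i,y),\tau(v,y)}$, whenever $y$ has rank greater than $r$ and is defined on $v$;
3. $\bigwedge_{u\in U}x_{iu}\to z_{Uy}$, whenever $y$ has rank at most $r$, $1\le|U|\le r$, and $y$ is defined on all of $U$;
4. $\neg z_W\vee\bigvee_{j\le k}\bigwedge_{v\in W}x_{jv}$, for each $W$.

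Items 1–3 are clauses. Item 4 is a disjunction of disjoint terms, one disjunction for each variable $z_W$.

Given a closed cover, number it so that $v_0\in K_1$, and let $z_W$ say whether $W$ is covered. This satisfies the formula for a suitable choice of outputs and successors.

Conversely, take a satisfying assignment. The states of $K_i$ share the output $o_i$. If $y$ has rank greater than $r$, item 2 covers $K_iy$. Otherwise, a nonempty $K_iy$ equals $Uy$ for some $U\subseteq K_i$ as in item 3, so items 3 and 4 cover it. Finally, $v_0\in K_1$ and all states are reachable, so the sets have union $V$. ∎

**Theorem 17.** *Given Fact 5, for every $r$ there is $\delta>0$ such that the following hold, with constants depending on $r$.*

1. *With $N=nk+M$, $k$-FM can be solved in time*
$$|C|^k\,k^{kh}\,2^{O(N/\log^\delta N)}\,|F|^{O(1)}.$$
*In particular, $r$-sparse instances can be solved in time $2^{O(nk/\log^\delta n)}$.*
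2. *If $k\le r$, then $k$-FM can be solved for every filter in time $2^{O(n/\log^\delta n)}|F|^{O(1)}$.*

*Proof.* Pad each formula of Lemma 16 to $2^rN$ variables. Apply Lemma 15 with $Q=\max\{2,\lceil(\log N)^{1/(4c)}\rceil\}$. This lists $2^{O(N/\log^\delta N)}$ formulas, where $\delta=1/(5c)$. Each has $O(N\log^{1/4}N)$ clauses, so Fact 5 decides it in time $2^{O(N/\log^{1/4}N)}$. Self-reduction finds an assignment, and Lemma 4 turns it into a filter.

On sparse instances, $h=0$ and $N=O(nk)$. Since $k<n$, we also have

$$\log|C|^k\le r\sqrt{nk}\,\log n.\tag{3}$$

This proves part 1.

For part 2, note that $K_iy$ is uncovered exactly when there are $u_1,\dots,u_k\in K_i$ such that each $\tau(u_j,y)$ is defined and lies outside $K_j$. Excluding one such tuple takes a clause of at most $2k$ literals, and there are at most $k|Y|n^k$ such clauses. Use them in place of items 2–4, enumerating only the outputs. This gives polynomially many $2r$-formulas on $nk$ variables. Proceed as before, decreasing $\delta$ if necessary. ∎

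For example, rank 2 implies $M=O(n^2)$. So all single-outputting filters of rank 2 can be minimized in time $2^{O(n^2/\log^\delta n)}|F|^{O(1)}$, whatever their alphabet. Part 1 also applies to the filters of Corollary 12, on which any fixed list of candidate covers is far too long.

The gain in part 1 is for $M$ comparable to $nk$. When $M$ is much smaller, guessing a covering set for each $W$ is already faster. The bound on the number of observations cannot be dropped under the hypothesis on $s\times s$ Clique, by Theorem 14.

### 6.3 How much further the exponent can fall

Lemma 15 loses only a polynomial in $Q$. This lets us match the reductions in the two directions.

Call a function $\kappa$ a *budget* if it is computable in polynomial time and, for all large $n$, satisfies $16\le\kappa(n)<n$ and $\kappa(n+1)\le2\kappa(n)$. Examples are $16$, $\lfloor\sqrt n\rfloor$ and $\lfloor n/2\rfloor$.

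**Theorem 18.** *There is a constant $r_0$ such that, for every $r\ge r_0$ and every budget $\kappa$, the following are equivalent.*

1. *SH is false.*
2. *For some $\varepsilon>0$, all $r$-sparse instances of $k$-FM can be solved in time $2^{O((nk)^{1-\varepsilon})}$.*
3. *The same holds for the $r$-sparse instances that are single-outputting, have two outputs, and have $k=\kappa(n)$.*

*Proof.* (1)⇒(2). Suppose CNF-SAT is solvable in time $O(2^{L^{1-\eta}})$, where $0<\eta<1$. The formulas of Lemma 16 have $N=\Theta(nk)$ variables, and (3) bounds their number. Apply Lemma 15 with $Q=\lceil N^{\eta/(2c)}\rceil$. It lists $2^{O(N^{1-\eta/(2c)}\log N)}$ formulas, each of length $O(N^{1+\eta/2}\log N)$. Since $(1+\eta/2)(1-\eta)<1-\eta/2$, each can be solved in time $2^{O(N^{1-\eta/2})}$.

(2)⇒(3) is immediate.

(3)⇒(1). Convert a CNF formula of length $L$ to 3-CNF with at most $s=O(L)$ variables and at most $s$ clauses. Fix large absolute constants $b$ and $n_0$, increasing $n_0$ so that the budget conditions hold from $n_0$ onward. Choose the least $n\ge n_0$ with $n\kappa(n)\ge bs$. The growth condition on $\kappa$ gives $n\kappa(n)=O(s)$.

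Apply Lemma 13 with $w=3$, $\ell=d=1$ and $\kappa(n)-10\ge6$ rows. The arity is at most 9. Since $\kappa(n)-10\ge3\kappa(n)/8$, we have

$$p\le n/2+O(n/b+\sqrt n).$$

So inequality (1) of Definition 7 holds when $b$ and $n_0$ are large. Theorem 10 gives an $n$-state filter that can be reduced to $\kappa(n)$ states exactly when the formula is satisfiable. It has two outputs, rank at most 20 and $O(n\kappa(n))$ observations, with an absolute constant. This fixes $r_0$. The assumed algorithm now decides the formula in time $2^{O(L^{1-\varepsilon})}$, so SH is false. ∎

## 7 Conclusion

The correspondence between filters and zipper-constrained covers holds in both directions, with little change in size. A family of covers that always contains an optimum must be nearly as large, in the exponent, as the family of all covers. Under the hypothesis on $s\times s$ Clique, the exponent of exact minimization is quadratic in the number of states, while searching partitions takes time $2^{O(n\log n)}$. For sparse filters, the new SAT algorithms lower the exponent $nk$ by a power of a logarithm, and SH rules out lowering it by a power of $nk$.

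These bounds are asymptotic, and we make no claim about practical performance. We leave open whether time $2^{o(n^2)}$ is possible with $O(n)$ observations of unbounded rank, and whether time $2^{O(n)}$ is possible over a fixed alphabet.
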